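# The approximation threshold of convex adjustable robust optimization with covering recourse and separable costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Exact methods for convex Adjustable Robust Optimization (ARO) repeatedly solve a non-convex separation problem. We determine how much accuracy must be given up to avoid it. We consider separable convex second-stage costs, convex covering constraints with one uncertain parameter each, and a matroid uncertainty set, such as a budgeted set with integer budget. With every cost function $f$ we associate a constant $\alpha(f)$, defined through the Poisson distribution. We give one compact program, convex when the deterministic problem is, that approximates the robust problem within $\alpha(f)$. We then prove that, for every $f$, any smaller factor is NP-hard to achieve. For quadratic costs and polyhedral constraints the polynomial-time threshold is therefore exactly 2, whereas affine decision rules can lose a polynomial factor. We also characterize the costs for which $\alpha(f)$ is finite. Finally, for budgeted uncertainty and costs that are $p$-th powers of convex functions, $p>1$, we obtain a constant factor for any number of stages.

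*Key words and phrases.* Adjustable robust optimization, convex recourse, decision rules, hardness of approximation.

## 1. Introduction

In Adjustable Robust Optimization (ARO), one chooses $x$, observes a scenario $\xi$, and then completes the solution by a recourse decision $y$. The resulting problem is

$$\inf_{x\in X}\ \sup_{\xi\in\Xi}\ \inf_{y\in Y(x,\xi)} g_0(x,y). \tag{P}$$

Lefebvre, Malaguti and Monaci (2024) gave exact algorithms for (P) with convex recourse. They tested them on models with diseconomies of scale and budgeted uncertainty. On their harder instances, almost all computing time goes into separation, that is, into finding a bad scenario for a given $x$.

This raises two questions. How well can convex ARO be solved without separation? How does the answer depend on the curvature of the costs? We answer both for covering recourse with separable costs. Curvature turns out to help: linear costs admit no constant approximation factor unless P = NP, but quadratic costs do.

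**Notations.** We write $[m]=\{1,\dots,m\}$ and $\mathbb N=\{0,1,\dots\}$. The incidence vector of a set $S$ is $\mathbf 1_S$, and $e^j$ is the $j$-th unit vector. Throughout, $P$ is a Poisson random variable with mean 1. It satisfies $\mathbb E[P\varphi(P)]=\mathbb E\varphi(P+1)$ for every $\varphi\ge0$.

A *cost function* is a convex, nondecreasing, lower semicontinuous function $f:\mathbb R_+\to[0,\infty]$ with $f(0)=0$. Infinite values model capacities. If $f(M)<\infty$, then $f$ is continuous on $[0,M]$.

### 1.1. Assumptions

There are $n$ recourse variables, called resources, and $m$ uncertain parameters. The set $X$ is arbitrary.

**Assumption 1** (Separable costs). *We have $g_0(x,y)=c(x)+\sum_{i=1}^n f_i(x,y_i)$, where $c\ge0$ on $X$ and each $f_i(x,\cdot)$ is a cost function.*

**Assumption 2** (Covering recourse). *We have*
$$Y(x,\xi)=\{y\in\mathbb R^n_+ : g_j(x,y,\xi_j)\le0,\ j\in[m]\},$$
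*where each $g_j(x,\cdot,\cdot)$ is convex on $\mathbb R^n_+\times[0,1]$, nonincreasing in $y$ and nondecreasing in $\xi_j$.*

The usual linear covering model, $Ax+Dy\ge\xi$ with $D\ge0$, is a special case. Constraints that share the same parameter can be merged by taking their maximum.

**Assumption 3** (Matroid uncertainty). *The set $\Xi$ is the convex hull of the incidence vectors of the independent sets of a loopless matroid on $[m]$.*

The main example is the budgeted set $\{\xi\in[0,1]^m:\sum_j\xi_j\le\Gamma\}$ of Bertsimas and Sim (2004). In this paper $\Gamma$ is always a positive integer. We write
$$Q(x,\xi)=\inf_{y\in Y(x,\xi)}\sum_i f_i(x,y_i),\qquad Q(x)=\sup_{\xi\in\Xi}Q(x,\xi).$$

### 1.2. Literature review

**1.2.1. Linear case.** For linear covering recourse and budgeted uncertainty, Feige et al. (2007) proved $\Omega(\log n/\log\log n)$ hardness of approximation, assuming that 3SAT has no $2^{O(\sqrt N)}$-time algorithm on inputs of size $N$. El Housni and Goyal (2021) matched this order with the affine decision rules of Ben-Tal et al. (2004), also for weighted budgets. El Housni et al. (2021) gave compact linear restrictions for packing uncertainty sets, and Ben-Tal et al. (2020) studied piecewise affine rules. Like these works, we combine a static decision with separate responses to individual parameters.

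**1.2.2. Convex case.** Besides the exact methods of Lefebvre et al. (2024), there are tractable approximations by affine rules in a dualized problem (de Ruiter et al. 2022). Known performance bounds depend on the geometry of the uncertainty set (Bertsimas and Goyal 2013; Bertsimas et al. 2023). Gupta et al. (2010) derive robust covering algorithms from online ones. The competitive ratios for online covering with convex costs, however, grow with the dimension (Buchbinder et al. 2014). We know of no earlier dimension-free guarantee in our setting, even for quadratic costs.

Poisson constants are known in deterministic problems with diseconomies of scale. Makarychev and Sviridenko (2018) obtained them from a decoupling inequality. One step of our Lemma 4 is a case of that inequality, applied to the conjugate of the cost. Paccagnan and Gairing (2021) proved Poisson-type hardness for congestion games, using partition systems in the manner of Feige (1998). Our reduction also starts from Feige's gadget, and its use of tuples is inspired by fortification (Moshkovitz 2014). The comparison of worst-case and independent scenarios follows the idea of Agrawal et al. (2010).

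### 1.3. Contributions

For a cost function $f$, let $\alpha(f)$ be the least $\alpha\ge1$ such that

$$f\big(\mathbb E\,\varphi(P+1)\big)\le\alpha\,\mathbb E f\big(\varphi(P)\big) \tag{1}$$

for every $M$ with $f(M)<\infty$ and every $\varphi:\mathbb N\to[0,M]$. Set $\alpha(f)=\infty$ if there is no such number. Under Assumptions 1–3 we prove the following.

- **A compact restriction.** One program with $O(mn)$ additional continuous variables approximates (P) within the largest $\alpha(f_i(x,\cdot))$. Whatever the cost functions, its factor is also at most $(1+o(1))\ln n/\ln\ln n$ (Theorem 1).
- **Matching hardness for every cost.** For each $f$, every factor below $\alpha(f)$ is NP-hard, already with linear constraints, budgeted uncertainty and costs proportional to $f$ (Theorem 2).
- **The value of the threshold.** For $f(t)=t^p$ with $p>1$, the constant is $\alpha_p=(\mathbb E P^{p/(p-1)})^{p-1}$. Thus $\alpha_{3/2}=\sqrt5$, $\alpha_2=2$ and $\alpha_3\approx1.884$. In general, $\alpha(f)$ is finite exactly when $f$ is within a constant factor of a power $p>1$ of a cost function (Proposition 1).
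- **Any number of stages.** For budgeted uncertainty and costs that are $p$-th powers of cost functions, a factor $\alpha_p(1-1/\sqrt{\Gamma+3})^{-p}$ holds in the multi-stage problem (Theorem 3).

Section 2 develops the restriction and Section 3 proves hardness. Section 4 treats multiple stages, Section 5 discusses applications and the limits of the model, and Section 6 concludes.

## 2. Theoretical development: a compact restriction

We prepare a recourse vector $y^0$ for the nominal scenario and a vector $y^j$ for each constraint. We then bound the *cost* of each resource by an affine function of $\xi$:

$$\begin{aligned}
\inf\quad & c(x)+\sum_{i=1}^n u_i^0+\max_{z\in\Xi}\sum_{j=1}^m z_j\sum_{i=1}^n u_i^j\\
\text{s.t.}\quad & g_j(x,y^0,0)\le0,\quad g_j(x,y^j,1)\le0 && j\in[m],\\
& f_i(x,y_i^0)\le u_i^0,\quad f_i(x,y_i^j)\le u_i^0+u_i^j && i\in[n],\ j\in[m],\\
& x\in X,\quad y^j,u^j\in\mathbb R^n_+ && j=0,\dots,m.
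\end{aligned}\tag{R}$$

The maximum is a convex function of $u$ and can be evaluated by the greedy algorithm. For a budgeted set it equals
$$\min_{\lambda\ge0}\Big\{\Gamma\lambda+\sum_j\Big(\sum_iu_i^j-\lambda\Big)_+\Big\}.$$
Hence (R) is a convex program if $X$ is convex and $c,f_i,g_j$ are jointly convex in $(x,y)$. If $X$ has integrality requirements, (R) adds no further ones.

Let $R(x)$ be the value of (R) for fixed $x$, without the term $c(x)$. When $x$ is fixed we drop it from $f_i$ and $g_j$.

**Lemma 1.** *Let Assumptions 1–3 hold. Given a feasible point of (R), the envelope rule*
$$y_i(\xi)=\max_{j\in[m]}\big\{(1-\xi_j)y_i^0+\xi_jy_i^j\big\} \tag{2}$$
*satisfies $y(\xi)\in Y(x,\xi)$ and $f_i(y_i(\xi))\le u_i^0+\sum_j\xi_ju_i^j$ for all $\xi\in\Xi$. In particular, $Q(x)\le R(x)$.*

*Proof.* We have $y(\xi)\ge(1-\xi_j)y^0+\xi_jy^j$. Monotonicity and convexity give
$$g_j(y(\xi),\xi_j)\le(1-\xi_j)g_j(y^0,0)+\xi_jg_j(y^j,1)\le0.$$
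By convexity of $f_i$, the $j$-th term in (2) costs at most $u_i^0+\xi_ju_i^j$. □

Call $(y^0,\dots,y^m)\ge0$ a *plan* if it satisfies the first line of constraints in (R) and all $f_i(y_i^j)$ are finite. Let $W$ be the polytope of pairs $(z,w)$ with
$$z\in\Xi,\qquad w\ge0,\qquad\sum_{j=0}^m w_{ij}=1\ \ (i\in[n]),\qquad w_{ij}\le z_j\ \ (i\in[n],\ j\in[m]).$$

**Lemma 2.** *Let Assumptions 1–3 hold and $Q(x)<\infty$. Then*
$$R(x)=\max_{(z,w)\in W}\ \inf_{\text{plans}}\ \sum_{i=1}^n\sum_{j=0}^m w_{ij}f_i(y_i^j), \tag{3}$$
*and the maximum is attained with $z$ in the base polytope of the matroid.*

*Proof.* The plans form a convex set. It is nonempty because $0$ and all $e^j$ belong to $\Xi$.

Fix a plan. The objective of (R) is bilinear in $(u,z)$ up to a linear term, so the minimum over $u$ and the maximum over $z$ can be exchanged. For fixed $z$, the minimization over $u$ is a linear program. Its dual maximizes $\sum_{i,j}w_{ij}f_i(y_i^j)$ subject to $w\ge0$, $\sum_jw_{ij}\le1$, and $w_{ij}\le z_j$ for $j\ge1$. Raising $w_{i0}$ makes each sum equal to 1 without lowering the objective.

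This proves (3) with the infimum outside. The function is convex in the plan and linear in $(z,w)$, and $W$ is compact and convex. The minimax theorem of Fan (1953) therefore gives (3). Finally, raising $z$ to a point of the base polytope keeps $(z,w)$ in $W$. □

We shall construct plans by averaging good recourse decisions over a random scenario. Let $S^z\subseteq[m]$ contain each $j$ independently with probability $z_j$. Call a random set $S$ with marginals $z$ *dominated* if $\mathbb E\psi(S)\le\mathbb E\psi(S^z)$ for every supermodular $\psi$. The next lemma is randomized pipage rounding (Calinescu et al. 2011). Its proof is recalled in Appendix A.

**Lemma 3.** *For every $z$ in the base polytope of a matroid, there is a dominated random base with marginals $z$.*

From now on we adjoin the index $0$ to every random set and put $z_0=1$. The following inequality is the core of the upper bound.

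**Lemma 4.** *Let $f$ be a cost function with $\alpha(f)<\infty$, and let $S$ be dominated with marginals $z$. Let $H$ be a random variable on the same probability space, with values in $[0,M]$, where $f(M)<\infty$. If $0\le w_j\le z_j$ and $\sum_{j=0}^mw_j=1$, then*
$$\sum_{j:\,w_j>0}w_j\,f\big(\mathbb E[H\mid j\in S]\big)\le\alpha(f)\,\mathbb E f(H).$$

*Proof.* Omit the indices with $w_j=0$. Put $\alpha=\alpha(f)$, $\theta_j=w_j/z_j\in(0,1]$ and $t_j=\mathbb E[H\mid j\in S]$. Let
$$f^*(a)=\max_{0\le t\le M}\{at-f(t)\},$$
which is finite and convex. For arbitrary numbers $a_j\ge0$, Fenchel's inequality gives
$$\sum_jw_ja_jt_j=\mathbb E\Big[H\sum_{j\in S}\theta_ja_j\Big]\le\mathbb Ef(H)+\mathbb Ef^*\Big(\sum_{j\in S}\theta_ja_j\Big). \tag{4}$$

We bound the last term in three steps. First, a convex function of a sum with nonnegative coefficients is supermodular. Replacing $S$ by $S^z$ can therefore only increase the term.

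Second, the independent variables $\theta_j\mathbf 1[j\in S^z]$ lie in $[0,1]$ and have means $w_j$. A convex function lies below its secant through $0$ and $1$ on $[0,1]$, and above that secant on $\mathbb N$. Replacing these variables, one at a time, by independent Poisson variables $N_j$ with means $w_j$ can thus only increase the term.

Third, $\sum_ja_jN_j$ is distributed as $a_{J_1}+\dots+a_{J_P}$, where the $J_l$ have law $w$ and are independent of each other and of $P$. For $k\ge1$, convexity gives $f^*(\sum_{l\le k}a_{J_l})\le\frac1k\sum_{l\le k}f^*(ka_{J_l})$. Hence
$$\mathbb Ef^*\Big(\sum_{j\in S}\theta_ja_j\Big)\le\sum_jw_j\,\mathbb Ef^*(a_jP). \tag{5}$$

Now fix $a\ge0$, and let $\varphi(k)$ attain the maximum defining $f^*(ak)$. By (1),
$$\mathbb Ef^*(aP)=a\,\mathbb E\varphi(P+1)-\mathbb Ef(\varphi(P))\le\max_{0\le t\le M}\{at-f(t)/\alpha\}.$$
Together with (4) and (5), this yields
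$$\sum_jw_j\Big(a_jt_j-\max_{0\le t\le M}\{a_jt-f(t)/\alpha\}\Big)\le\mathbb Ef(H).$$
The function $f/\alpha$ is convex, continuous and nondecreasing on $[0,M]$. By biconjugation, the supremum of the $j$-th bracket over $a_j\ge0$ is $f(t_j)/\alpha$. □

To cover costs with $\alpha(f)=\infty$, define
$$\kappa_n=\inf\Big\{\frac{s+1}{1-ne^{s-1}s^{-s}}\ :\ s>1,\ ne^{s-1}s^{-s}<1\Big\}.$$
Taking $s=(1+\varepsilon)\ln n/\ln\ln n$ shows that $\kappa_n\le(1+o(1))\ln n/\ln\ln n$.

**Theorem 1** (Approximation). *Let Assumptions 1–3 hold, and let $\alpha\in[1,\infty]$ satisfy $\alpha(f_i(x,\cdot))\le\alpha$ for all $i$ and $x$. Then, for every $x\in X$,*
$$Q(x)\le R(x)\le\min\{\alpha,\kappa_n\}\,Q(x).$$
*Consequently, the value of (R) lies between that of (P) and $\min\{\alpha,\kappa_n\}$ times that of (P).*

*Proof.* By Lemma 1, only the second inequality remains, and we may assume $Q(x)<\infty$. Let $(z,w)$ be a maximizer in (3) with $z$ in the base polytope, and let $S$ be given by Lemma 3. Fix $\varepsilon>0$. For each outcome of $S$, choose $y(S)\in Y(x,\mathbf 1_S)$ of cost at most $Q(x)+\varepsilon$.

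*The factor $\alpha$.* Suppose $\alpha<\infty$. For $z_j>0$, including $j=0$, put
$$y^j=\mathbb E[y(S)\mid j\in S].$$
For $z_j=0$, take any $y^j\in Y(x,e^j)$ of finite cost; it has weight zero in (3). Every $y(S)$ satisfies $g_j(y(S),0)\le0$, and it satisfies $g_j(y(S),1)\le0$ when $j\in S$. By convexity we have defined a plan. Lemma 4 with $H=y_i(S)$ gives
$$R(x)\le\sum_{i,j}w_{ij}f_i(y_i^j)\le\alpha\,\mathbb E\sum_if_i(y_i(S))\le\alpha\,(Q(x)+\varepsilon).$$

*The factor $\kappa_n$.* Fix $s>1$ with $\eta=ne^{s-1}s^{-s}<1$. For $z_j>0$ put $\theta_{ij}=w_{ij}/z_j$, and let $L_i=\sum_{j\in S}\theta_{ij}$.

The set function $\mathbf 1[j\in S]\,s^{L_i}$ is a product of nonnegative, nondecreasing, supermodular functions, so it is supermodular. Domination and the inequality $s^\theta-1\le\theta(s-1)$ for $\theta\in[0,1]$ give
$$\mathbb E\big[\mathbf 1[j\in S]\,s^{L_i}\big]\le z_js\prod_{l\ne j}\big(1+w_{il}(s-1)\big)\le z_jse^{s-1}.$$
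Let $G$ be the event that $L_i\le s+1$ for all $i$. Markov's inequality and a union bound give $\Pr(G\mid j\in S)\ge1-\eta$.

Define a plan as before, now with $y^j=\mathbb E[y(S)\mid j\in S,\ G]$. By Jensen's inequality,
$$\sum_jw_{ij}f_i(y_i^j)\le\frac{\mathbb E[\mathbf 1_G\,L_i\,f_i(y_i(S))]}{1-\eta}\le\frac{s+1}{1-\eta}\,\mathbb Ef_i(y_i(S)).$$
Sum over $i$ and take the infimum over $s$.

In both cases, let $\varepsilon\to0$. The statement about optimal values follows from $c\ge0$. □

We next evaluate the constant.

**Proposition 1.** *Let $f$ be a cost function.*

*(a) If $f=h^p$ for a cost function $h$ and some $p>1$, then $\alpha(f)\le\alpha_p$. Equality holds for $f(t)=t^p$.*

*(b) We have $\alpha(f)<\infty$ if and only if $h^p\le f\le Ch^p$ for some cost function $h$, some $p>1$ and some $C<\infty$.*

*Proof.* Let $q=p/(p-1)$. Since $\mathbb EP=1$, the inequalities of Jensen and Hölder give
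$$h\big(\mathbb E[P\varphi(P)]\big)\le\mathbb E\big[P\,h(\varphi(P))\big]\le(\mathbb EP^q)^{1/q}\big(\mathbb Eh(\varphi(P))^p\big)^{1/p}.$$
Raising to the power $p$ proves the bound in (a). For $f(t)=t^p$, equality is approached by $\varphi(k)=\min\{k,K\}^{q-1}$ as $K\to\infty$.

The condition in (b) gives $\alpha(f)\le C\alpha_p$ by (a). The converse is proved in Appendix A. □

**Example 1** (Some cost functions). Factor 2 holds whenever $\sqrt f$ is convex. This includes $(t-b)_+^2$ for $b\ge0$, the barrier $t^2/(b-t)$ on $[0,b)$, and all polynomials with nonnegative coefficients and no constant or linear term. Capacities may be added to each.

In contrast, (b) shows that $\alpha(f)=\infty$ whenever $0<f'(0)<\infty$. This applies to linear costs and to the production cost $at/(b-t)$ used by Lefebvre et al. (2024). For such costs Theorem 1 gives the factor $\kappa_n$.

**Example 2** (Affine rules fail for quadratic costs). Take $\Gamma^2$ resources with costs $y_i^2$, budget $\Gamma$, and the $m=\Gamma^3$ constraints $y_i\ge\xi_{il}$, $l\in[\Gamma]$. Both (P) and (R) have value $\Gamma$.

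Consider a feasible affine rule. If $y_i(0)\ge1/2$ for all $i$, the nominal scenario costs at least $\Gamma^2/4$. Otherwise $b=y_i(0)<1/2$ for some $i$. Since $y_i(e^{il})\ge1$ for every $l$, affinity forces
$$y_i\Big(\sum_le^{il}\Big)\ge b+\Gamma(1-b)\ge\Gamma/2.$$
This again costs at least $\Gamma^2/4$. Every affine rule therefore loses a factor of at least $m^{1/3}/4$.

## 3. Hardness of approximation

We now show that the constant $\alpha(f)$ cannot be improved for any $f$, unless P = NP.

**Theorem 2** (Hardness). *Fix a cost function $f$ and a number $\rho$ with $1\le\rho<\alpha(f)$. Consider instances with no first stage, budgeted uncertainty, constraints $Dy\ge\xi$ with rational $D\ge0$, and costs $f_i=\nu_if$ with rational $\nu_i>0$. It is NP-hard to compute a number between $Q$ and $\rho Q$.*

We reduce from Label Cover. An instance consists of a biregular bipartite graph with sides $A$ and $B$, alphabets $\Sigma_A$ and $\Sigma_B$, and a map $\pi_{ab}:\Sigma_B\to\Sigma_A$ for each edge. A labeling $\sigma$ satisfies the edge $ab$ if $\pi_{ab}(\sigma(b))=\sigma(a)$. For every $\delta>0$, there are fixed alphabets for which it is NP-hard to distinguish the following cases (Arora et al. 1998; Raz 1998; see Feige 1998 for regularity):

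- **Yes:** some labeling satisfies all edges.
- **No:** every labeling satisfies at most a fraction $\delta$ of the edges.

Scenarios will play the role of labelings. The difficulty is that a scenario may spend its budget very unevenly among the vertices. We neutralize this by working with tuples of vertices and with gadgets of many different sizes.

*Proof of Theorem 2.*

*Step 1: parameters.* Choose $\varphi:\mathbb N\to[0,M]$, with $f(M)<\infty$, that violates (1) for the constant $\rho$. Put $C=\mathbb Ef(\varphi(P))$. By continuity there are a rational $t$ with $0<t<\mathbb E\varphi(P+1)$ and an $\eta>0$ such that
$$f(t)>\rho\,(C+\eta). \tag{6}$$

For $\varepsilon\in(0,1)$ and integers $k\ge1/\varepsilon$, let $N_k=\lfloor(1+2\varepsilon)k\rfloor$. The laws $\mathrm{Bin}(N_k,1/k)$ and $\mathrm{Bin}(N_k-1,1/k)$ are within total variation distance $O(\varepsilon)$ of the law of $P$. Both $\varphi$ and $f\circ\varphi$ are bounded. We can therefore fix $\varepsilon$ so that, for all $k\ge1/\varepsilon$,
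$$\begin{aligned}
\mathbb E\varphi\big(1+\mathrm{Bin}(N_k-1,1/k)\big)&\ge t,\\
\mathbb Ef\big(\varphi(\mathrm{Bin}(N_k,1/k))\big)+4\varepsilon f(t)&\le C+\eta.
\end{aligned}\tag{7}$$

Put $T=\lceil\varepsilon^{-2}\rceil$ and $M_0=1$. For $s\in[T]$, let
$$k_s=\lceil2M_{s-1}/\varepsilon^3\rceil,\qquad M_s=\lceil k_s/\varepsilon\rceil.$$
Finally, put $d=k_T$ and $\delta=\varepsilon/(k_TM_T)^2$. All these numbers are constants. Take a Label Cover instance for this $\delta$.

*Step 2: construction.* An *arm* at $a\in A$ is a pair $(\beta,\iota)\in B^d\times[d]$ such that $\beta(\iota)$ is adjacent to $a$. A *star* $e$ consists of a scale $s\in[T]$, a center $a\in A$, and arms $(\beta_r,\iota_r)$ at $a$ for $r\in[k_s]$.

A random star has uniform scale, uniform center, and independent uniform arms. By biregularity, each $\beta_r$ is uniform on $B^d$ given $s$. For $\ell\in\Sigma_B^d$, write
$$\pi_r(\ell)=\pi_{a,\beta_r(\iota_r)}\big(\ell(\iota_r)\big)\in\Sigma_A.$$

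The resources are the pairs $(e,\omega)$, where $\omega:\Sigma_A\to[k_s]$. Let $\nu$ be the law of a random star together with a uniform $\omega$. Resource $(e,\omega)$ has cost function $\nu(e,\omega)f$, so the total cost is $\mathbb E_\nu f(y)$.

There is one uncertain parameter for each $(\beta,\ell)\in B^d\times\Sigma_B^d$. Define a law $\mu_{\beta,\ell}$ on resources in two steps:

1. Draw a random star $e$ and a uniform $r\in[k_s]$, conditioned on $\beta_r=\beta$.
2. Draw $\omega$ uniformly subject to $\omega(\pi_r(\ell))=r$.

The constraints are
$$\mathbb E_{\mu_{\beta,\ell}}[y]\ge t\,\xi_{\beta,\ell}, \tag{8}$$
and the budget is $\Gamma=|B|^d$. This instance has the required form and can be built in polynomial time.

*Step 3: in the Yes case, $Q\ge f(t)$.* Let $\sigma$ satisfy all edges. Consider the scenario that activates $(\beta,\sigma\circ\beta)$ for every $\beta\in B^d$.

We have $\pi_r(\sigma\circ\beta_r)=\sigma(a)$ for every arm. Averaging $\mu_{\beta,\sigma\circ\beta}$ over $\beta$ thus gives a random star, a uniform $r$, and a uniform $\omega$ subject to $\omega(\sigma(a))=r$. The resulting law of $(e,\omega)$ is $\nu$. So (8) implies $\mathbb E_\nu y\ge t$, and Jensen's inequality gives $\mathbb E_\nu f(y)\ge f(t)$.

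*Step 4: in the No case, most stars are good.* The recourse value is convex in $\xi$, so it suffices to consider $\xi=\mathbf 1_S$ with $|S|\le\Gamma$. Let $L(\beta)=\{\ell:(\beta,\ell)\in S\}$ and $\lambda(\beta)=|L(\beta)|$. The mean of $\lambda$ over $B^d$ is at most 1. Call a star *good* if

- (i) $\sum_r\lambda(\beta_r)\le(1+2\varepsilon)k_s$, and
- (ii) the sets $\pi_r(L(\beta_r))$, $r\in[k_s]$, are pairwise disjoint.

We bound four events, each by $\varepsilon$.

*Long lists.* By Markov's inequality, some arm has $\lambda(\beta_r)>M_s$ with probability at most $k_s/M_s\le\varepsilon$.

*Medium lists.* Let $m_s$ be the mean of $\lambda\mathbf 1[M_{s-1}<\lambda\le M_s]$. These ranges are disjoint, so $\sum_sm_s\le1$. Given $s$, lists in this range contribute more than $\varepsilon k_s$ to the sum in (i) with probability at most $m_s/\varepsilon$. Averaging over $s$ gives at most $1/(T\varepsilon)\le\varepsilon$.

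*Short lists.* Fix $s$ and put $\psi=\lambda\mathbf 1[\lambda\le M_{s-1}]$. Then $\mathbb E\psi\le1$ and $\operatorname{Var}\psi\le M_{s-1}$. For uniform $\beta$, let
$$\psi_\iota(b)=\mathbb E[\psi(\beta)\mid\beta(\iota)=b]-\mathbb E\psi.$$
The functions $\psi_\iota(\beta(\iota))$ are projections of $\psi-\mathbb E\psi$ onto mutually orthogonal subspaces. Hence $\sum_\iota\mathbb E\psi_\iota^2\le\operatorname{Var}\psi$. By Jensen's inequality and biregularity,
$$\operatorname{Var}\big(\mathbb E[\psi(\beta_r)\mid a]\big)\le\frac1d\sum_\iota\mathbb E\psi_\iota^2\le\frac{\operatorname{Var}\psi}{d}.$$
The arms are independent given $a$, so
$$\operatorname{Var}\Big(\frac1{k_s}\sum_r\psi(\beta_r)\Big)\le\Big(\frac1{k_s}+\frac1d\Big)\operatorname{Var}\psi\le\frac{2M_{s-1}}{k_s}\le\varepsilon^3.$$
By Chebyshev's inequality, short lists contribute more than $(1+\varepsilon)k_s$ with probability at most $\varepsilon$.

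*Collisions.* Consider two independent arms at a uniform center. Let $\zeta$ be the probability that both lists have size at most $M_T$ and their projections intersect.

We construct a random labeling. Each $b\in B$ draws a uniform $\iota$, a uniform $\beta$ subject to $\beta(\iota)=b$, and a uniform $\ell\in L(\beta)$. It takes the label $\ell(\iota)$. Independently, each $a\in A$ draws a uniform arm $(\beta,\iota)$ and a uniform $\ell\in L(\beta)$. It takes the label $\pi_{a,\beta(\iota)}(\ell(\iota))$. An empty list gives an arbitrary label.

For a uniform edge $ab$, the two draws are distributed as two independent arms at a uniform center. The expected fraction of satisfied edges is therefore at least $\zeta/M_T^2$, and so $\zeta\le M_T^2\delta$. A union bound over pairs of arms shows that a star contains such a collision with probability at most $k_T^2M_T^2\delta=\varepsilon$.

A star that avoids all four events is good. Thus a random star is good with probability at least $1-4\varepsilon$.

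*Step 5: in the No case, $Q\le C+\eta$.* On every star that is not good, put $y(e,\omega)=t$.

On a good star, write $k=k_s$. Let $K(\omega)$ count the pairs $(r,v)$ with $v\in\pi_r(L(\beta_r))$ and $\omega(v)=r$. By (ii), different pairs involve different coordinates of $\omega$. By (i), $K$ is therefore a sum of $N\le N_k$ independent Bernoulli variables with mean $1/k$. Let $K'\sim\mathrm{Bin}(N_k-N,1/k)$ be independent, and put
$$y(e,\omega)=\mathbb E_{K'}\,\varphi\big(K(\omega)+K'\big).$$

Let $(\beta,\ell)\in S$ and $\beta_r=\beta$. Conditioning on $\omega(\pi_r(\ell))=r$ fixes one of the Bernoulli variables to 1 and leaves the others unchanged. By the first line of (7), the conditional mean of $y(e,\cdot)$ is at least $t$. The same is true on stars that are not good. Hence (8) holds.

By Jensen's inequality, the mean of $f(y(e,\cdot))$ on a good star is at most $\mathbb Ef(\varphi(\mathrm{Bin}(N_k,1/k)))$. The other stars contribute at most $4\varepsilon f(t)$ in total. The second line of (7) gives $\mathbb E_\nu f(y)\le C+\eta$.

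By (6), any number between $Q$ and $\rho Q$ distinguishes the two cases. □

**Remark 1.** Finding a $\rho$-optimal first-stage solution is hard too, already for $X=\{0,1\}$. Build the instances for two formulas, replicating the Label Cover graphs so that the budgets agree. Let $x$ select which of the two systems (8) is enforced. If exactly one formula is satisfiable, a $\rho$-optimal $x$ selects the other. Apply this to the two ways of fixing a variable in a formula, discard the selected formula, and repeat. As in Selman (1979), this decides satisfiability.

Together, Theorems 1 and 2 identify $\alpha(f)$ as the approximation threshold whenever (R) can be solved efficiently. We record the case of power costs.

**Corollary 1.** *Fix a rational $p>1$. Consider rational instances satisfying Assumptions 1–2 in which $X$ is a polytope, $c$ and the $g_j$ are affine, $f_i(t)=\nu_it^p$, and $\Xi$ is budgeted. For every fixed $\varepsilon>0$, an $(\alpha_p+\varepsilon)$-optimal first-stage solution and decision rule can be computed in polynomial time. Approximating the optimal value within any factor below $\alpha_p$ is NP-hard.*

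*Proof.* After eliminating $u$, (R) minimizes an explicit convex function over a rational polyhedron. The variables can be bounded by numbers of polynomial encoding length.

The value of (R) is zero exactly when the linear program with objective $c(x)+\sum_{i,j}\nu_iy_i^j$ over the same polyhedron has value zero. Otherwise both values are at least $2^{-\mathrm{poly}}$ in the input size. The ellipsoid method (Grötschel et al. 1988) therefore solves (R) to any fixed relative accuracy in polynomial time. Apply Lemma 1, Theorems 1 and 2, and Proposition 1(a). □

## 4. Multi-stage problems with budgeted uncertainty

Suppose that $\xi_1,\dots,\xi_m$ are revealed in this order and that $y_i$ may depend only on $\xi_1,\dots,\xi_{\tau(i)}$, where $0\le\tau(i)\le m$. Let $Q^\tau(x)$ be the infimum of the worst-case recourse cost over all feasible policies with this property. Let $R^\tau(x)$ be defined like $R(x)$, with the additional constraints $u_i^j=0$ for $j>\tau(i)$.

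We use the following result of Alaei (2014, Theorem 4 of the arXiv version). Let $\sum_{j\in[m]}z_j\le\Gamma$ and $\gamma=1-1/\sqrt{\Gamma+3}$. There is a randomized procedure that scans $j=1,\dots,m$, learns whether $j\in S^z$, and irrevocably builds a set $S\subseteq S^z$. It selects at most $\Gamma$ elements of $[m]$, and $\Pr(j\in S)\ge\gamma z_j$ for every $j$.

**Theorem 3** (Multiple stages). *Let Assumptions 1–2 hold and let $\Xi$ be budgeted. Suppose that, for some $p>1$, every $f_i(x,\cdot)$ equals $h_i^p$ for a cost function $h_i$. Then*
$$Q^\tau(x)\le R^\tau(x)\le\alpha_p\,\gamma^{-p}\,Q^\tau(x).$$

*Proof.* For $j>\tau(i)$, replace the $j$-th term in (2) by $\max\{y_i^0,y_i^j\}$. This term is no smaller, does not depend on $\xi_j$, and costs at most $u_i^0$. The proof of Lemma 1 gives the first inequality.

For the second, assume $Q^\tau(x)<\infty$. The proof of Lemma 2 gives (3) for $R^\tau(x)$, with the constraints $w_{ij}\le z_j$ dropped for $j>\tau(i)$. Mix a maximizer with an arbitrarily small amount of a feasible pair whose $z$ is positive. All terms in (3) are nonnegative, so the relative loss is arbitrarily small. It therefore suffices to bound the infimum in (3) for pairs with $z>0$.

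Let $S\subseteq S^z$ be produced by Alaei's procedure. Let $y(\cdot)$ be a feasible multi-stage policy of finite worst-case cost. Put
$$y^j=\mathbb E[y(\mathbf 1_S)\mid j\in S],\qquad H_i=h_i(y_i(\mathbf 1_S)).$$
As in Theorem 1, the $y^j$ form a plan. Moreover,
$$h_i(y_i^j)\le\mathbb E[H_i\mid j\in S]\le\gamma^{-1}\,\mathbb E[H_i\mid j\in S^z].$$

For $j>\tau(i)$, the variable $H_i$ is independent of the event $j\in S^z$. The right-hand side then equals the one for $j=0$, so we may move these weights $w_{ij}$ to the index $0$. Lemma 4, applied to $S^z$ and the cost $t^p$, now gives
$$\sum_jw_{ij}f_i(y_i^j)\le\gamma^{-p}\alpha_p\,\mathbb EH_i^p.$$
The sum of the $\mathbb EH_i^p$ is at most the worst-case cost of the policy. Taking the infimum over policies proves the claim. □

For quadratic costs the factor is at most 8 for every budget and every number of stages. It tends to 2 as $\Gamma$ grows. Two-stage problems are a special case, and the budgets in Theorem 2 can be made arbitrarily large. The limit $\alpha_p$ is therefore best possible in polynomial time unless P = NP.

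## 5. Applications

### 5.1. Resource allocation over several periods

We take the congested allocation model of Lefebvre et al. (2024) and repeat it over $m$ periods. In period $j$, customer $k$ has demand $\bar d_{jk}+\xi_j\tilde d_{jk}$, with $\tilde d_{jk}\ge0$. The vector $\xi$ belongs to a budgeted set.

Capacity $x_i\ge0$ is bought in advance at linear cost. Once $\xi$ is known, extra capacity $y_i$ is rented for the whole horizon at cost $\nu_iy_i^2$. Given service rates $\mu_{ik}\ge0$ and congestion coefficients $b_i\ge0$, let $g_j(x,y,\xi_j)$ be the least unmet demand in period $j$:
$$\begin{aligned}
\min_{a\ge0}\quad&\sum_k\Big(\bar d_{jk}+\xi_j\tilde d_{jk}-\sum_i\mu_{ik}a_{ik}\Big)_+\\
\text{s.t.}\quad&\sum_ka_{ik}+b_i\Big(\sum_ka_{ik}\Big)^2\le x_i+y_i\qquad i\in[n].
\end{aligned}$$

This function satisfies Assumption 2. Program (R) becomes one second-order cone program with $2m$ copies of the single-period model. By Theorem 1, its value is at most twice the fully adjustable optimum.

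### 5.2. Limits of the model

Our results do not cover the two single-period applications of Lefebvre et al. (2024). There, several independently varying demands consume the same capacity.

Some restriction of this kind is necessary. Given a graph, take the constraints $y_{ab}\ge\xi_a+\xi_b-1$ for its edges, quadratic costs, and budget $\Gamma$. Then $Q$ is the largest number of edges induced by $\Gamma$ vertices. Under the Exponential Time Hypothesis, this quantity has no polynomial-time constant-factor approximation (Manurangsi 2017).

The same value arises from the constraints $y_a\ge\xi_a$ with the non-separable cost $\sum_{ab}(y_a+y_b-1)_+^2$. Under that hypothesis, the constant factor thus survives neither two parameters per constraint nor the loss of separability.

## 6. Conclusions

For convex ARO with covering recourse, separable costs and matroid uncertainty, approximability is governed by the one-dimensional inequality (1). A compact program and an explicit decision rule attain its constant, and every smaller factor is NP-hard. For quadratic costs the threshold is 2, and affine rules are polynomially far from it.

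We have not shown that the leading constant in $\kappa_n$ is optimal, nor determined the multi-stage threshold for small budgets. The approximability of models in which uncertain demands compete for capacity is also left open.

## Appendix A. Additional proofs

### A.1. Proof of Lemma 3

Every edge of a matroid base polytope is parallel to some $e^a-e^b$. Suppose that $z$ is not a vertex, and take such a direction in the smallest face containing $z$. The line through $z$ in this direction meets the face in a segment. Move to one of its two ends, with probabilities that preserve the mean. The dimension of the smallest face drops, so repeating the step produces a random base with marginals $z$.

For supermodular $\psi$, the function $z\mapsto\mathbb E\psi(S^z)$ is multilinear and has nonnegative mixed second derivatives. It is therefore concave along $e^a-e^b$, and its expectation does not increase at any step. The process does not depend on $\psi$, so the resulting base is dominated. □

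### A.2. Proof of the converse in Proposition 1(b)

Let $\alpha=\alpha(f)<\infty$. Fix an integer $k\ge2\alpha$ and put $s=\Pr(P\ge k-1)\in(0,1)$. Then $\Pr(P\ge k)\le s/k$.

Let $0\le a\le b$ with $f(b)<\infty$. Apply (1) to the function $\varphi$ that equals $a$ below $k$ and $b$ from $k$ on. This gives
$$f\big(a+s(b-a)\big)\le\alpha f(a)+\frac s2f(b).$$
By induction, for every $l\in\mathbb N$,
$$f\big(a+s^l(b-a)\big)\le2\alpha f(a)+(s/2)^lf(b).$$

Define $p>1$ by $s^p=s/2$, and put $r=f^{1/p}$. Given $\theta\in(0,1]$, choose $l$ with $s^{l+1}<\theta\le s^l$. Monotonicity of $f$ and subadditivity of the $p$-th root give
$$r\big(a+\theta(b-a)\big)\le2\alpha\,r(a)+\frac\theta s\,r(b).$$
With $K=4\alpha/s$, it follows that
$$r\big((1-\theta)a+\theta b\big)\le K\big((1-\theta)r(a)+\theta r(b)\big)$$
for $\theta\le1/2$. The same inequality holds for $\theta\ge1/2$, since its left-hand side is at most $r(b)\le2\theta r(b)$.

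In one dimension, the convex envelope of $r$ is the infimum over two-point combinations. It therefore lies between $r/K$ and $r$. So does its lower semicontinuous hull $h$, because $r$ is lower semicontinuous. The function $h$ is convex, nonnegative and zero at $0$, so it is a cost function. We conclude that $h^p\le f\le K^ph^p$. □
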